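# How Many Is Many? The Sharp Horizon of the Mean Field Approximation in Noisy, Strongly Monotone Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field methods for multi-agent learning rely on the equilibrium rewards of an $N$-player game lying within $c/\sqrt N$ of the mean field value. We determine how fast $c$ can grow with the horizon $T$. We consider games with finitely many states and actions, decoupled transitions of full support, and separable, Lipschitz, strongly monotone rewards. In every such game, all exact closed-loop Nash equilibria satisfy the bound with $c=\exp(O(\sqrt{T\log T}))$. We then construct one three-state potential game in which $c=\exp(\Omega(\sqrt{T\log T}))$ is necessary, even for pure Markov equilibria. For large $N$, the error in this game is of order one *per step* once $T$ exceeds a constant multiple of $\log^2N/\log\log N$. No game in the class breaks down at a horizon of smaller order. If all agents use the same function of time, their own state and the population distribution, then $c$ is polynomial in $T$.

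## 1 Introduction

Mean field games (MFGs) make learning in large populations tractable by replacing $N$ strategic agents with one agent who faces a distribution. The resulting solution predicts the behaviour of the original system only if the equilibria of that system are close to it. Mguni, Jennings and Munoz de Cote (2018, Theorem 3) state such a guarantee for finite-horizon monotone games in which transitions are decoupled and policies observe the joint state. It says that the two equilibrium values differ by at most $c/\sqrt N$, with $c$ unspecified.

This paper asks how small $c$ can be made as a function of the horizon. The answer tells us how many agents are needed for the mean field prediction to hold over $T$ steps.

Most discrete-time work concerns the opposite direction, namely whether the mean field policy is an approximate equilibrium for $N$ agents (Saldi, Başar and Raginsky 2018). There, Yardim, Goldman and He (2024) show that exponentially many agents in $T$ may be needed. Their example has population-dependent transitions, and they note that decoupled transitions avoid it.

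Convergence of the $N$-player equilibria themselves is known in continuous time on a fixed horizon (Cardaliaguet et al. 2019; Lacker 2020). In discrete time, Höfer, Soner and Yılmaz (2025) prove it without monotonicity, for symmetric equilibria, strongly convex control costs and short horizons. Doncel, Gast and Gaujal (2019) give counterexamples based on retaliation against visible deviations. Their finite-horizon example has two mean field equilibria.

Repeated games point in both directions. Individual noise leaves most agents with little influence on the next period (Fudenberg, Levine and Pesendorfer 1998; Al-Najjar and Smorodinsky 2000). Yet Sugaya and Wolitzky (2021) show that individually monitored agents in an *infinitely* repeated game can cooperate when the effective horizon is much larger than $\log N$. With a known last period, cooperation must instead be built backwards from differences between static equilibria (Benoît and Krishna 1985; Hörner and Renault 2023). Those finite-horizon results keep $N$ fixed. In a strongly monotone game the differences they use vanish as $N$ grows.

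Our main result identifies the rate at which such differences can be amplified. In finite games with full-support transitions and separable, Lipschitz, strongly monotone rewards, they grow by at most a polynomial in $T$ every $\log N$ steps, and an example attains this at the critical horizon. That horizon is therefore of order $\log^2N/\log\log N$ in the worst case. To our knowledge, neither bound was previously known.

The paper is organised as follows. After formulating the two games, we bound the error of all exact Nash equilibria (Theorem 1). We then give the matching example (Theorem 2), and show that anonymous policies admit a polynomial constant (Theorem 3). Section 4 describes the example. Proofs are in the supplementary material.

## 2 Background

### Problem formulation: $N$-Player Stochastic Games

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $N\ge2$ and $T\ge1$. At time $t\in\{0,\dots,T\}$ the joint state is $x_t=(x_t^i)_{i\le N}$, with empirical distribution $m_t=\frac1N\sum_i\delta_{x^i_t}$. Given their actions, the agents move independently, with $x^i_{t+1}\sim P(\cdot\mid x^i_t,a^i_t)$. Agent $i$ maximises
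$$
J^i=\mathbb E\sum_{t=0}^TL(x^i_t,m_t,a^i_t),\qquad L(x,m,a)=R(x,a)+F(x,m).
$$
We write $F(m)=F(\cdot,m)$ and use the Euclidean norm on $\mathbb R^{\mathcal S}$.

**Definition 1.** The game is *regular* if $F$ is Lipschitz and there are $\varepsilon,\mu>0$ such that, for all arguments,
$$
P(y\mid x,a)\ge\varepsilon,\qquad \langle F(m)-F(m'),m-m'\rangle\le-\mu|m-m'|^2 .
$$

The data $(\mathcal S,\mathcal A,P,L)$ do not depend on $N$ or $T$.

A *policy* maps each history $(x_0,\dots,x_t)$ to a distribution over actions, and agents randomise independently. A profile is a *Nash equilibrium from $x_0$* if no agent gains by changing its policy. It is a *Markov-Nash equilibrium* (M-NE) if the policies depend only on $(t,x_t)$ and form a Nash equilibrium from every time and joint state. Allowing only Markov deviations would give the same M-NE, since each agent faces a Markov decision process.

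### Mean Field Games

Given a flow of distributions $(m_s)_{s=t}^T$, put $v_{T+1}=0$ and
$$
v_s(x)=\max_a\Big\{L(x,m_s,a)+\sum_yP(y\mid x,a)v_{s+1}(y)\Big\}.
$$
Let the *gap* $\Gamma_s(x,a)\ge0$ be the amount by which action $a$ falls short of this maximum.

**Definition 2.** The flow is a *mean field equilibrium from $(t,m)$* if $m_t=m$ and there are state-action distributions $\nu_s$, with state marginals $m_s$, such that $\langle\nu_s,\Gamma_s\rangle=0$ and, for $s<T$, $m_{s+1}=\nu_sP$.

An equilibrium exists, and in a regular game its flow is unique (Lemma 1). We write $\Phi_{t,s}(m)=m_s$ and $V_t(x,m)=v_t(x)$.

**Definition 3.** The *approximation error* and the *best constant* are
$$
\mathrm{Err}(N,T)=\sup\big|J^i-V_0(x_0^i,m_0)\big|,\qquad c^*(T)=\sup_{N\ge2}\sqrt N\,\mathrm{Err}(N,T).
$$
The first supremum is over agents, initial states and Nash equilibria.

## 3 Theoretical Contribution

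### The Approximation Error

Our first result needs no symmetry, Markov property or potential.

**Theorem 1.** *For every regular game there is a constant $C$ such that, for all $N\ge2$ and $T\ge1$,*
$$
\mathrm{Err}(N,T)\le\frac{(2T)^{C(1+T/\log N)}}{\sqrt N}.
$$
*In every Nash equilibrium, the same bound holds for $(\mathbb E|m_t-\Phi_{0,t}(m_0)|^2)^{1/2}$ at every $t\le T$.*

The idea is that a typical agent needs about $\log N$ steps to become influential. Departures from mean field behaviour must therefore be supported by departures that occur at least that much later. Strong monotonicity makes the earlier departure at most *linear* in the later one, with a factor polynomial in $T$.

### Breakdown of the Approximation

We call a game *potential* if $F(\cdot,m)$ is the gradient of a function of $m$, up to a term common to all states.

**Theorem 2.** *There is a regular potential game with three states, three actions and affine $F$, and there are constants $c,C,N_0>0$, with the following property. If $N\ge N_0$ and $T\ge C\log^2N/\log\log N$, there is a pure M-NE in which, from every initial state,*
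$$
J^i-V_0(x^i_0,m_0)\ge cT\quad\text{for all }i,\qquad \sum_{t=1}^T\mathbb E|m_t-\Phi_{0,t}(m_0)|\ge cT .
$$

Rewards are bounded, so this error has the largest possible order. The two theorems meet.

**Corollary 1.** *As $T\to\infty$, every regular game has $\log c^*(T)\le O(\sqrt{T\log T})$, and the game of Theorem 2 has*
$$
c^*(T)=\exp\big(\Theta(\sqrt{T\log T})\big).
$$
*Moreover, for every regular game and $\eta>0$ there is $\kappa>0$ such that $\mathrm{Err}(N,T)\le N^{-1/2+\eta}$ for all large $N$ and all $T\le\kappa\log^2N/\log\log N$.*

The reward in Theorem 2 is bounded, smooth, strongly monotone and independent of the action. Hence, for general closed-loop equilibria, none of these properties gives a polynomial or quasi-polynomial constant in the guarantee of Mguni et al.

### Anonymous Policies

A profile is *anonymous* if every agent uses the same policy $\pi_t(x_t^i,m_t)$. Deviations remain unrestricted.

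**Theorem 3.** *For every regular game there is a constant $C$ such that every anonymous Nash equilibrium satisfies $|J^i-V_0(x^i_0,m_0)|\le(2T)^C/\sqrt N$ for all $i$.*

## 4 Example: A Congestion Game with a Shared Benefit

Let $\mathcal S=\mathcal A=\{-1,0,1\}$. An agent chooses a location and reaches it up to noise:
$$
P(y\mid x,a)=\varepsilon+(1-3\varepsilon)\mathbf 1\{y=a\}.
$$
Here $\varepsilon>0$ is a small absolute constant, fixed in the proof. Put
$$
\xi(x)=\frac{\mathbf 1\{x=0\}-\varepsilon}{1-3\varepsilon},\qquad\chi(x)=\frac{x}{1-3\varepsilon}.
$$
Take $R=0$ and
$$
F(x,m)=3\big(\tfrac32-\xi(x)\big)\langle\xi,m\rangle+\big(\tfrac12-\chi(x)\big)\langle\chi,m\rangle. \tag{1}
$$
The potential is $-\frac12(3\langle\xi,m\rangle^2+\langle\chi,m\rangle^2)$, and
$$
\langle F(m)-F(m'),m-m'\rangle=-\frac{2|m-m'|^2}{(1-3\varepsilon)^2}.
$$

We call action $0$ *working*. It benefits everyone, but its private cost rises with the number of workers. If all agents choose uniformly from $\{-1,1\}$, then $F(\cdot,m_t)=0$ for $t\ge1$. This is therefore the mean field equilibrium. Nobody works in it, and $V_0(x,m)=F(x,m)$.

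With $N$ agents, there are static equilibria in which exactly one agent works, at a cost of order $1/N$. The choice of this agent is the only incentive we have available at the end of the game. We use it to make a few agents work slightly earlier. Their output rewards a larger group for working earlier still, and so on.

Each stage lasts about $\log N$ steps. By rotating the work among many agents, we make most stages larger than the next by a factor of about $(\log N)^{1/4}$. After $O(\log N/\log\log N)$ stages, a constant fraction of the population works. The necessary records are stored in the positions of agents who are not working, so the policies are Markov.

## 5 Conclusion

For exact closed-loop equilibria of regular games, $\exp(\Theta(\sqrt{T\log T}))$ agents are sufficient, and in the worst case necessary, for the mean field prediction to hold over $T$ steps. Polynomially many suffice for anonymous equilibria.

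The upper bounds use finite spaces, full-support noise and strong monotonicity, so they do not cover every game considered by Mguni et al. The lower bound is asymptotic. Its noise level is very small, $N_0$ is very large, and the constants in the two exponents are not matched. It establishes that these equilibria exist, and leaves open whether a learning rule would reach them.

# Supplementary Material

## Assumptions and Quoted Results

All games are regular, and we may assume $\varepsilon\le1/2$. Constants $c,C>0$ depend only on the game and may change between lines. We write $a\lesssim b$ for $a\le(2T)^Cb$. Besides elementary probability and dynamic programming, we use three facts.

1. **Existence.** A finite-horizon MFG with finitely many states and actions and continuous data has an equilibrium (Doncel, Gast and Gaujal 2019).
2. **Hoffman's bound** (1952). For each matrix $M$ there is $C_M$ with the following property. If a coordinate box contains $0$ and a solution of $Mz=b$, then it contains a solution with $\|z\|_1\le C_M|b|$.
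3. **The Gilbert–Varshamov bound.** The cube $\{-1,1\}^M$ contains at least $e^{M/8}$ words with pairwise Hamming distances greater than $M/4$.

## Technical Proofs

### Proof of Theorem 1

We start with the monotonicity argument of Lasry and Lions (2007).

**Lemma 1.** *Mean field equilibria from $(t,m)$ and $(t,m')$ satisfy $|m_s-m'_s|+|v_s-v'_s|\lesssim|m-m'|$ for $t\le s\le T$.*

*Proof.* Put $d_s=m_s-m'_s$, $w_s=v_s-v'_s$ and $G_s=F(m_s)-F(m'_s)$. Each equilibrium is supported on the zeros of its own gap, so
$$
0\ge\langle\nu_s-\nu'_s,\Gamma_s-\Gamma'_s\rangle=\langle d_s,w_s-G_s\rangle-\langle d_{s+1},w_{s+1}\rangle,
$$
where the last term is zero for $s=T$. Summing gives $\mu\sum_s|d_s|^2\le|d_t||w_t|$. The Bellman equation gives $|w_s|\le C\sum_r|d_r|\lesssim(\sum_r|d_r|^2)^{1/2}$. Both claims follow. ∎

Thus $\Phi$ and $V$ are well defined, with Lipschitz constants $\lesssim1$. Tails of equilibria are equilibria, so $\Phi_{s,r}\circ\Phi_{t,s}=\Phi_{t,r}$.

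Now fix a Nash equilibrium $\pi$ from $x_0$. Every history starting at $x_0$ has positive probability, so every agent responds optimally after every such history $h$. Let $W^i(h)$ be its continuation value.

We write $x^i$ and $m(h)$ for the current states and distribution at $h$. We write $X$ for the next joint state under $\pi$, and $hX$ for the extended history. Given $h$, the coordinates of $X$ are independent, and each takes every value with probability at least $\varepsilon$. Define
$$
\Delta_t=N^{-1/2}+\max_{t\le s<T}\ \max_{h\text{ at time }s}\big|\mathbb E[m_{s+1}\mid h]-\Phi_{s,s+1}(m(h))\big|,
$$
with $\Delta_t=N^{-1/2}$ for $t\ge T$. This sequence is nonincreasing and bounded by $3$.

We compare each agent with an *outsider*, who has the same rewards, transitions and information but no effect on the population. The outsider's value is $U(x,h)=\max_aQ(x,h,a)$, where
$$
Q(x,h,a)=L(x,m(h),a)+\sum_yP(y\mid x,a)\,\mathbb E\,U(y,hX).
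$$
Similarly $W^i(h)=\max_aQ^i(h,a)$, where
$$
Q^i(h,a)=L(x^i,m(h),a)+\sum_yP(y\mid x^i,a)\,\mathbb E[W^i(hX)\mid X^i=y].
$$
Both sums are omitted at time $T$.

**Lemma 2.** *Let $h$ be a history at time $s\ge t$.*

*(a) Given $h$, under $\pi$ or any unilateral deviation, $\mathbb E|m_r-\Phi_{s,r}(m(h))|^2\lesssim\Delta_t^2$ for $s\le r\le T$.*

*(b) $|W^i(h)-V_s(x^i,m(h))|\lesssim\Delta_t$ and $|U(x,h)-V_s(x,m(h))|\lesssim\Delta_t$.*

*Proof.* The conditional variance of $m_{k+1}$ is at most $1/N$, and one agent moves its conditional mean by at most $2/N$. Hence $\mathbb E|m_{k+1}-\Phi_{k,k+1}(m_k)|^2\le C\Delta_t^2$. Part (a) follows from Lemma 1 and
$$
m_r-\Phi_{s,r}(m_s)=\sum_{k=s}^{r-1}\big[\Phi_{k+1,r}(m_{k+1})-\Phi_{k+1,r}(\Phi_{k,k+1}(m_k))\big].
$$

By (a), replacing each $m_r$ by $\Phi_{s,r}(m(h))$ changes the expected reward of any policy of agent $i$, or of the outsider, by $\lesssim\Delta_t$. After this replacement the optimal value is $V_s(\cdot,m(h))$. This proves (b). ∎

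Define the *influence* of agent $i$ by
$$
I^i(h)=\max_y\big|\mathbb E[U(y,hX)\mid X^i=y]-\mathbb E\,U(y,hX)\big|,
$$
with $I^i=0$ at time $T$. The next lemma is the influence bound of Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000), applied to a quantity whose variance is controlled by $\Delta_t$.

**Lemma 3.** *At every history at a time $s\ge t$, we have $\sum_iI^i(h)^2\lesssim\Delta_t^2$.*

*Proof.* Let $s<T$. By Lemmas 1 and 2, $U(y,hX)$ is within $\lesssim\Delta_t$ of a function of $m_{s+1}$ with Lipschitz constant $\lesssim1$. Its variance is therefore $\lesssim\Delta_t^2$. Centred functions of distinct coordinates of $X$ are orthogonal, so
$$
\varepsilon\sum_iI^i(h)^2\le\sum_y\sum_i\operatorname{Var}\mathbb E[U(y,hX)\mid X^i]\le\sum_y\operatorname{Var}U(y,hX).\qquad∎
$$

Put
$$
q^i(h)=\max_a|Q^i(h,a)-Q(x^i,h,a)|,\qquad e^i(h)=|W^i(h)-U(x^i,h)|.
$$
Both vanish at time $T$. Before then, the Bellman equations give
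$$
e^i(h)\le q^i(h)\le I^i(h)+\max_y\mathbb E[e^i(hX)\mid X^i=y]. \tag{2}
$$
Let $B(x,h,a)=U(x,h)-Q(x,h,a)\ge0$ be the outsider's gap. Actions used by agent $i$ maximise $Q^i$, so
$$
B(x^i,h,a)\le2q^i(h)\quad\text{whenever }\pi^i(a\mid h)>0. \tag{3}
$$

The following lemma converts small gaps into a small displacement of the population. The factor $\Delta_t$ multiplying $D$ is what makes the final recursion linear.

**Lemma 4.** *Suppose $D,\beta\ge0$ satisfy $\sum_i((q^i(h)-D)^+)^2\le\beta^2$ at all histories from time $t$ onwards. Then*
$$
\Delta_t^2\lesssim\Delta_t\,(D+N^{-1/2})+\Delta_t^{1/2}\beta N^{-1/2}.
$$

*Proof.* Condition on a history $h$ at a time $r$ with $t\le r<T$. Take a mean field equilibrium $(m^*,\nu^*,v,\Gamma)$ from $(r,m(h))$. Along the random histories $h_s$ extending $h$, define
$$
\nu_s=\frac1N\sum_i\delta_{x^i_s}\otimes\pi^i(\cdot\mid h_s),\qquad d_s=m_s-m_s^*,
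$$
$$
w_s=U(\cdot,h_s)-v_s,\qquad G_s=F(m_s)-F(m^*_s),\qquad B_s=B(\cdot,h_s,\cdot).
$$
Lemmas 1 and 2 give $\mathbb E|d_s|^2+\mathbb E|w_s|^2\lesssim\Delta_t^2$. Write $\mathbb E_s$ for expectation given $h_s$. For $s<T$,
$$
(B_s-\Gamma_s)(x,a)=w_s(x)-G_s(x)-\sum_yP(y\mid x,a)\,\mathbb E_sw_{s+1}(y). \tag{4}
$$
Pairing with $z_s=\nu_s-\nu_s^*$ yields
$$
\langle z_s,B_s-\Gamma_s\rangle=\langle d_s,w_s-G_s\rangle-\langle\mathbb E_sd_{s+1},\mathbb E_sw_{s+1}\rangle .
$$
The expectation of the last inner product differs from $\mathbb E\langle d_{s+1},w_{s+1}\rangle$ by $\lesssim N^{-1/2}\Delta_t$, by Cauchy–Schwarz. We sum over $s$ and use $d_r=0$, $w_T=G_T$ and strong monotonicity:
$$
\mu\sum_{s=r}^T\mathbb E|d_s|^2\le\sum_{s=r}^{T-1}\mathbb E\langle z_s,B_s-\Gamma_s\rangle+(2T)^CN^{-1/2}\Delta_t. \tag{5}
$$

Let $M$ map a signed state-action measure $z$ to the pair consisting of its state marginal and $zP$. Then $Mz_s=(d_s,\mathbb E_sd_{s+1})$. Hoffman's bound gives a vector $\tilde z$ with
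$$
-z_s^-\le\tilde z\le z_s^+,\qquad M\tilde z=Mz_s,\qquad\|\tilde z\|_1\le C(|d_s|+|\mathbb E_sd_{s+1}|).
$$
In particular $\mathbb E\|\tilde z\|_1\lesssim\Delta_t$, $\tilde z^+\le\nu_s$ and $\tilde z^-\le\nu^*_s$. The last inequality gives $\langle\tilde z^-,\Gamma_s\rangle=0$.

By (4), the pairing of $z$ with $B_s-\Gamma_s$ depends only on $Mz$. Both gaps are nonnegative, so
$$
\begin{aligned}
\langle z_s,B_s-\Gamma_s\rangle=\langle\tilde z,B_s-\Gamma_s\rangle&\le\langle\tilde z^+,B_s\rangle\\
&\le2D\|\tilde z\|_1+\|\tilde z\|_1^{1/2}\big\langle\nu_s,((B_s-2D)^+)^2\big\rangle^{1/2}\\
&\le2D\|\tilde z\|_1+2\|\tilde z\|_1^{1/2}\beta N^{-1/2}.
\end{aligned}
$$
The last step uses (3).

Substituting into (5) bounds $|\mathbb E\,d_{r+1}|^2$ by the right-hand side of the lemma. Since $\mathbb E\,d_{r+1}=\mathbb E[m_{r+1}\mid h]-\Phi_{r,r+1}(m(h))$, we conclude by maximising over $r$ and $h$ and using $N^{-1}\le\Delta_tN^{-1/2}$. ∎

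*Completion of the proof.* Let $\tau=\lceil\log N/(4\log(1/\varepsilon))\rceil$, so that $\varepsilon^{-\tau}\le CN^{1/4}$. Fix $t<T$. Let $D$ be the largest $e^i(h)$ at times from $t+\tau$ onwards, or zero if there are none. Lemma 2 gives $D\lesssim\Delta_{t+\tau}$.

Let $\beta_s$ be the largest Euclidean norm of $((q^i(h)-D)^+)_i$ at time $s$. Let $I\lesssim\Delta_t$ bound the norm of $(I^i(h))_i$ from time $t$ onwards. For $Y\ge0$ we have $\mathbb E[Y\mid X^i=y]\le\varepsilon^{-1}\mathbb EY$. Hence (2) and Minkowski's inequality give, for $t\le s<T$,
$$
\beta_s\le I+\varepsilon^{-1}\beta_{s+1},\qquad\text{and}\qquad\beta_s\le I\ \text{ if }s+1\ge t+\tau.
$$
Since $\beta_T=0$, it follows that $\beta_s\le T\varepsilon^{-\tau}I\lesssim N^{1/4}\Delta_t$ for all $s\ge t$. Lemma 4 now gives
$$
\Delta_t^2\lesssim\Delta_t\Delta_{t+\tau}+\Delta_t^{3/2}N^{-1/4}\le2\Delta_t^{3/2}\Delta_{t+\tau}^{1/2}.
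$$
Thus $\Delta_t\le(2T)^C\Delta_{t+\tau}$, with $C$ independent of $t$. Iterating,
$$
\Delta_0\le(2T)^{C\lceil T/\tau\rceil}N^{-1/2}.
$$
Lemma 2 yields both assertions of the theorem. ∎

### Proof of Theorem 3

In an anonymous equilibrium, $U(y,h)$ depends on $h$ only through the time and $m(h)$. Agents in the same state therefore have the same influence. By Lemma 3, $I^i(h)\lesssim\Delta_0/\sqrt{N_i(h)}$, where $N_i(h)$ counts the agents in state $x^i$.

Given $X^i=y$, the count $N_i(hX)$ stochastically dominates $1+\mathrm{Bin}(N-1,\varepsilon)$, whose reciprocal has mean at most $1/(\varepsilon N)$. Hence
$$
\mathbb E[I^i(hX)\mid X^i=y]\lesssim\Delta_0/\sqrt N.
$$
Let $\gamma_s$ be the maximum of $\mathbb E[e^i(hX)\mid X^i=y]$ over $i$, $y$ and histories at time $s$. Then $\gamma_{T-1}=0$, and (2) gives $\gamma_s\le\gamma_{s+1}+(2T)^C\Delta_0/\sqrt N$. So $\gamma_s\lesssim\Delta_0/\sqrt N$.

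By (2) and Lemma 3, $\sum_iq^i(h)^2\lesssim\Delta_0^2$. Lemma 4 with $D=0$, together with $\Delta_0\le3$, gives $\Delta_0\lesssim N^{-1/2}$. Lemma 2 finishes the proof. ∎

### Proof of Theorem 2

We use the game (1). Set $K=80$ and fix $\varepsilon>0$ so small that
$$
\theta:=4(2\varepsilon)^{1/(2K)}\le e^{-12}.
$$
Throughout, $N$ is sufficiently large. We first construct an equilibrium that uses a public record, and then store the record in the joint state. Rewarding and fining individuals through their future play follows Fudenberg, Levine and Maskin (1994). Ending with a choice among static equilibria follows Benoît and Krishna (1985).

#### Step 1: One round

For a pure action profile $a$, let $k$ be the number of workers and let $\sigma=\sum_ia^i$. Define
$$
u^i(a)=3\big(\tfrac32-\mathbf 1\{a^i=0\}\big)k+\big(\tfrac12-a^i\big)\sigma.
$$
The next state $X^i$ satisfies $\mathbb E\,\xi(X^i)=\mathbf 1\{a^i=0\}$ and $\mathbb E\,\chi(X^i)=a^i$. For each of the three actions,
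$$
3\operatorname{Var}\xi(X^i)+\operatorname{Var}\chi(X^i)=\frac{8\varepsilon-12\varepsilon^2}{(1-3\varepsilon)^2}=:\zeta.
$$
By independence, the expected reward at the next time is $(u^i(a)-\zeta)/N$. Therefore
$$
J^i-V_0(x^i_0,m_0)=\frac1N\sum_{t=0}^{T-1}\big(\mathbb E\,u^i(a_t)-\zeta\big), \tag{6}
$$
and we may treat $u^i(a_t)$ as the payoff of round $t$.

Call a profile *balanced* if $k\ge1$ and $\sigma\in\{0,1\}$. In that case $\sigma$ is determined by the parity of $N-k$. A worker receives $u_0(k)=(3k+\sigma)/2$, an agent playing $+1$ receives $u_+(k)=(9k-\sigma)/2$, and every agent receives at least $3k/2$. Also,
$$
u_+(k-1)-u_0(k)=3k-5\quad(k\ge2),\qquad u_0(1)+2\le u_+(1)\le\tfrac92. \tag{7}
$$
The gains from deviating at a balanced profile are as follows, where $a=\pm1$.

| Deviation | Gain | Upper bound |
|---|---|---|
| $a\to-a$ | $2a(\sigma-\frac12)-2$ | $-1$ |
| $a\to0$ | $\frac32-3k+a(\sigma-\frac12)$ | $-1$ |
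| $0\to a$ | $3k-\frac{11}2-a(\sigma-\frac12)$ | $3k-5$ |

All prescribed profiles will be balanced. So only workers need dynamic incentives, and only when $k\ge2$.

#### Step 2: Blocks, teams and debts

Let $g$ be the least power of two with $g^4\ge\log N$. Put $\ell=g^4$ and $b_0=\lceil\ell/\log\ell\rceil$. Let $\alpha\le1/20$ be a small constant, fixed in Step 4, and let $n_1$ be the power of two in $(\alpha N/2,\alpha N]$.

Set $n_1=\dots=n_{b_0}$. Call an index $j$ *fast* if $g\ell^2\le n_j\le N/\ell^4$, and *slow* otherwise. For $j\ge b_0$, put $n_{j+1}=n_j/g$ if $j$ is fast and $n_{j+1}=n_j/2$ if it is slow. Stop at $n_b=8$.

There are $O(\log\ell)$ halvings and $O(\ell/\log\ell)$ fast indices, so $b\le Cb_0$. The indices $b-1$ and $b$ are slow, and $n_{b-1}=16$.

*Block* $j$ consists of the $\ell$ rounds starting at $t_j=(j-1)\ell$. Reserve two disjoint *pools* of $2n_1$ agents, excluding agent $1$. *Team* $j$ is a fixed subset of the first pool if $j$ is odd, and of the second if $j$ is even. It is active in blocks $j$ and $j+1$, except that team $b$ is active only in block $b$.

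In each round a member is *on duty*, *on standby* or *off*, according to a fixed timetable.

- **Slow $j$.** The team has two halves of $n_j$ members. In each round of block $j$, one half is on duty and the other on standby, and they swap every round. In block $j+1$ all members are on standby.
- **Fast $j$.** Divide block $j$ into $\ell/g$ shifts of $g$ rounds. Each shift has its own cohort of $n_j$ members. A cohort is on duty in its shift, on standby in the next shift if there is one, and off for the rest of block $j$. Split each cohort evenly into classes $r=0,\dots,\ell/2-1$. In block $j+1$, class $r$ is off for $r$ rounds and on standby afterwards.

A fast team has at most $N/\ell^3$ members, so it fits in its pool.

Each member has an integer *debt*, initially zero. It is *due to work* if it is on duty, or on standby with positive debt. It *misses* if it is due to work and its next state is not $0$. Debts change by three rules:

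1. Each miss adds $K$.
2. Each round begun on standby with positive debt subtracts $1$.
3. After the last update of block $j<b$, the debts of team $j$ are multiplied by $n_j/n_{j+1}$. We call this *conversion*.

A compliant worker misses with probability $2\varepsilon$. We realise the debt process by attaching an independent Bernoulli$(2\varepsilon)$ indicator to each agent and round, read only when the agent is due to work. The members of a team then evolve independently. For fixed indicators, later debts are nondecreasing functions of current debts.

A union bound over subsets of rounds shows that, for any fixed set of at most $2s$ rounds,
$$
\Pr\big(\text{a given member misses at least } s/(2K)\text{ times in them}\big)\le4^s(2\varepsilon)^{s/(2K)}=\theta^s. \tag{8}
$$

#### Step 3: Teams rarely fail

A team $j<b$ *fails* at time $t\in[t_j,t_j+2\ell]$ if one of the following holds:

- **(F1)** $t$ lies in block $j+1$ and more than $4n_{j+1}$ members are due to work.
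- **(F2)** Its total debt exceeds $5n_1$.
- **(F3)** $t=t_j+2\ell$ and some member has positive debt.

Each condition is preserved when debts increase.

**Lemma 5.** *In the debt process of Step 2, each team $j<b$ fails with probability at most $2e^{-5\ell}$.*

*Proof. Slow teams.* (F1) is impossible, because $2n_j\le4n_{j+1}$.

Zero debt is absorbing on standby. A member in debt at the deadline has therefore repaid $\ell$ units in block $j+1$. Each miss contributes at most $2K$ units, even after conversion. By (8), (F3) has probability at most $N\theta^\ell\le e^{-5\ell}$.

For (F2), let $z$ be a member's debt and let $\lambda\in\{2,4\}$. Since $2\varepsilon4^K\le1/2$, a duty round takes $y=\mathbb E\lambda^z$ to at most $3y/2$. A standby round takes it to at most $1+3y/(2\lambda)$.

With $\lambda=4$, induction through block $j$ gives $y\le5/2$ after standby and $y\le4$ after duty. Hence $\mathbb E2^z\le4$ after conversion, and standby preserves this bound. At any given time, (F2) thus has probability at most $4^{2n_1}2^{-5n_1}=2^{-n_1}$. The sum over $2\ell+1$ times is below $e^{-5\ell}$.

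*Fast teams.* A member works at most $2g$ times in block $j$, so its debt after conversion is at most $2Kg^2$. Its debt never exceeds $2Kg^2+K\ell\le\ell^2$. The total debt is at most $\ell^3n_j\le N/\ell$, so (F2) is impossible.

Suppose a member is still in debt after $s\ge4Kg^2$ standby rounds of block $j+1$. It has then missed at least $s/(2K)$ times in those rounds. Conditionally on block $j$, this has probability at most $\theta^s$. Every member has at least $\ell/2$ such rounds, so (F3) has probability at most $N\theta^{\ell/2}\le e^{-5\ell}$.

For (F1), a member outside the last cohort leaves block $j$ in debt with probability at most $\theta^g$, by (8). Over all cohorts, the expected number of such debtors in a given class is therefore at most
$$
\frac{2n_j}{\ell}(1+\ell\theta^g)\le\frac{4n_j}{\ell}.
$$
In a fixed round of block $j+1$, the classes on standby have completed distinct numbers of standby rounds in that block. So the expected number of members due to work is at most
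$$
\frac{4n_j}{\ell}\Big(4Kg^2+\sum_{s\ge1}\theta^s\Big)\le\frac{4(4Kg^2+1)}{g^3}\,n_{j+1}\le n_{j+1}.
$$
This number is a sum of independent indicators. It exceeds $4n_{j+1}$ with probability at most $e^{(e-1)n_{j+1}-4n_{j+1}}\le e^{-2\ell^2}$, since $n_{j+1}\ge\ell^2$. Summing over $\ell$ rounds completes the proof. ∎

#### Step 4: The alarm and the prescribed actions

Incentives would disappear once failure became nearly certain, so we stop the scheme before that happens. For $j<b$, let $p_j(t,z)$ be the probability, in the debt process of Step 2, that team $j$ fails during $[t,t_j+2\ell]$ given its debt vector $z$ at time $t$. This function is nondecreasing in $z$. Along the debt process it is a nonnegative supermartingale.

An *alarm* is raised at the first time $t$ such that, for some $j<b$ with $t\in[t_j,t_j+2\ell]$,
$$
p_j(t,z_t)\ge8^{\,t-t_j-2\ell}. \tag{9}
$$
Failure forces an alarm. By Lemma 5, no team raises an alarm at its starting time.

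From any reachable situation with no alarm so far,
$$
\Pr(\text{an alarm is raised later})\le\frac28+b\cdot2e^{-5\ell}64^\ell\le\frac12. \tag{10}
$$
Indeed, for each of the at most two active teams, all later thresholds exceed eight times the current value of $p_j$. Each future team starts from a value at most $2e^{-5\ell}$ and has thresholds at least $64^{-\ell}$. The maximal inequality for nonnegative supermartingales gives (10).

*Workers in the blocks.* Until an alarm, exactly the members due to work do so. In block $j$, team $j$ supplies between $n_j$ and $2n_j$ workers, and team $j-1$ supplies at most $4n_j$. Hence
$$
n_j\le k\le6n_j. \tag{11}
$$
From an alarm until the end of block $b$, agent $1$ works alone.

*Settlement.* After block $b$, each of the $48$ members of teams $b-1$ and $b$ receives its own slot of $4K\ell$ rounds. If there has been an alarm, it works alone throughout its slot. Otherwise it works alone for the first $4z$ rounds, where $z$ is its final debt, and agent $1$ works alone for the remainder. In this case $z=0$ for team $b-1$ and $z\le K\ell$ for team $b$.

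The whole scheme has length
$$
T_0=b\ell+192K\ell\le Cb_0\ell=O(\log^2N/\log\log N).
$$

*The record.* The record $\omega_t$ is either the symbol "alarm" or the debts of the active teams. During a settlement without alarm, it is the final debts of team $b$. The pair $(t,\omega_t)$ determines the workers. Together with $x_{t+1}$, it determines $\omega_{t+1}$.

Let $\Omega_t$ be the set of reachable records. By (F2), and since team $b$ owes at most $16K\ell$,
$$
|\Omega_t|\le1+\binom{N+10n_1}{10n_1}.
$$
Put $M=\lfloor N/4\rfloor$ and fix $\alpha$ so small that this is at most $e^{M/8}$. Assign to the elements of $\Omega_t$ words in $\{-1,1\}^M$ with pairwise distances greater than $M/4$.

*The other agents.* Pool members and agent $1$ play $+1$ when not working. A fixed set of $M$ further agents, the *messengers*, play the word assigned to $\omega_t$. Another $M$ agents play its negative. At least $N/2-4n_1-1\ge4n_1+1$ agents remain. They play signs, chosen as a fixed function of $(t,\omega_t)$, that make the profile balanced.

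#### Step 5: Incentives with a public record

**Lemma 6.** *Suppose the record is public. At every $t<T_0$ and $\omega\in\Omega_t$, deviating for one round and complying afterwards lowers an agent's expected sum of payoffs $u^i$ by at least $1$.*

*Proof.* Non-workers do not affect the record. Neither do the lone workers after an alarm or during settlement. The table in Step 1 covers all these cases.

It remains to consider a member $i$ of team $j$ who is due to work in one of the blocks, before any alarm. Let $n\in\{n_j,n_{j+1}\}$ be the size attached to the current block. By (11), deviating gains at most $18n$ in this round. It also raises the probability of a miss from $2\varepsilon$ to $1-\varepsilon$.

Couple two compliant continuations: the *hit run*, in which $i$ does not miss now, and the *miss run*, in which it does. All other indicators agree. Only the debt of $i$ in team $j$ can differ, and it is at least as large in the miss run. So the miss run raises an alarm no later than the hit run.

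In every later round, $i$ earns at least as much in the hit run:

- In a block with no alarm in either run, its payoffs differ only if it works in the miss run alone. By (7), the difference is then $3k-5\ge k$, where $k\ge8$ is the number of workers in the miss run.
- In a round of block $j'$ with an alarm only in the miss run, the difference is at least $3n_{j'}/2-9/2\ge n_{j'}/2$.
- In a block after alarms in both runs, its payoffs agree.
- During settlement, its working rounds in the hit run are a subset of those in the miss run. Each additional working round costs at least $2$, by (7).

We claim that the total advantage is at least $Kn$ whenever the hit run never raises an alarm.

Suppose first that the miss run raises none either. Weight the difference between the two debts by $n_j$ before conversion and by $n_{j+1}$ afterwards. The weighted difference starts at $Kn$ and is unchanged by conversion. It decreases only when $i$ works in the miss run alone, and then by at most the current weight. By (11), the payoff advantage in that round is at least this weight.

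If $j<b$, both debts are zero at the deadline, and the claim follows. If $j=b$, a final debt difference $d$ produces a settlement advantage of at least $8d=n_bd$, and the claim follows again.

Suppose next that the miss run raises an alarm. Team $j$ must have caused it, so $j<b$ and the alarm occurs by time $t_j+2\ell$. If $j+2\le b$, the advantage in block $j+2$ alone is at least
$$
\frac{\ell\,n_{j+2}}2\ge\frac{\ell\,n_j}{2g^2}=\frac{g^2n_j}2\ge Kn .
$$
If $j=b-1$, the settlement advantage is at least $8K\ell\ge16K\ge Kn$. This proves the claim.

By (10) and monotonicity, the hit run avoids an alarm with probability at least $1/2$. The deviation therefore loses at least
$$
(1-3\varepsilon)\frac{Kn}2-18n\ge20n-18n\ge1.\qquad∎
$$

#### Step 6: Removing the public record

Storing history in actions is familiar from repeated games with bounded memory (Barlo, Carmona and Sabourian 2009). Here the code protects that history from noise and from a single deviator.

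Let $\hat\omega_0$ be the initial record. Given any joint state $x$ at time $t+1$, choose the element of $\Omega_t$ whose word is nearest in Hamming distance to the messengers' states, with fixed tie-breaking. Update this record using the misses visible in $x$, and call the result $\hat\omega_{t+1}(x)\in\Omega_{t+1}$.

At $(t,x)$, all agents play the actions prescribed for $\hat\omega_t(x)$. This is a pure Markov profile, defined at every joint state.

Decoding recovers the preceding record whenever at most $M/8$ messengers land away from their prescribed locations. By Hoeffding's inequality, decoding errs with probability at most $e^{-cN}$. This holds from every joint state, even if one agent deviates.

Compare the continuation value at $(t,x)$ with the public-record value at $(t,\hat\omega_t(x))$. Since $|u^i|\le10N$, each step of backward induction increases the largest discrepancy by at most $20NT_0e^{-cN}$. The same estimate applies to the value of each one-round deviation. All discrepancies are thus at most $20NT_0^2e^{-cN}<1/4$.

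By Lemma 6, every one-round deviation still loses at least $1/2$, at every $(t,x)$ with $t<T_0$. By dynamic programming, the profile is an M-NE. The action at the terminal time affects no reward and may be chosen arbitrarily.

#### Step 7: The error

For $T\ge T_0$, play $\lfloor T/T_0\rfloor$ consecutive copies of the scheme, followed by a fixed balanced profile with $k=1$. The first round of each copy ignores the state, so play in one copy does not affect the payoffs $u^i$ in another. The result is an M-NE.

By (10) and the decoding bound, each copy has neither an alarm nor a decoding error with probability at least $1/3$. On this event, $k\ge n_1>\alpha N/2$ in its first $b_0\ell\ge cT_0$ rounds. Hence
$$
\sum_{t<T}\mathbb E\,k_t\ge cNT.
$$
Every prescribed profile has $u^i\ge3k/2$, so (6) gives the first assertion for large $N$. The second follows from
$$
\mathbb E\,m_{t+1}(0)-\Phi_{0,t+1}(m_0)(0)=(1-3\varepsilon)\frac{\mathbb E\,k_t}{N}.\qquad∎
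$$

### Proof of Corollary 1

Let $T\ge2$ and $s=\sqrt{T\log T}$. If $\log N\ge s$, Theorem 1 gives
$$
\sqrt N\,\mathrm{Err}(N,T)\le\exp\big(C(1+T/s)\log(2T)\big)\le e^{C's}.
$$
If $\log N<s$, boundedness of the rewards gives $\sqrt N\,\mathrm{Err}(N,T)\le CTe^{s/2}$. This proves the upper bound on $c^*(T)$.

For the game of Theorem 2, take $N=\lceil e^{\delta s}\rceil$ with $\delta>0$ fixed. Then $\log^2N/\log\log N=(2\delta^2+o(1))T$. For small $\delta$ and large $T$, Theorem 2 applies and gives $c^*(T)\ge cTe^{\delta s/2}$.

Finally, if $T\le\kappa\log^2N/\log\log N$ and $N$ is large, then $\log(2T)\le2\log\log N$. Theorem 1 gives
$$
\mathrm{Err}(N,T)\le(\log N)^{2C}N^{2C\kappa-1/2}.
$$
Choosing $\kappa<\eta/(2C)$ proves the last assertion. ∎
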